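# View-by-View Regularization in Tomography: Exact Convergence Rates for Images with Edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study tomographic methods that process each projection separately, in an arbitrary nonlinear way, and then combine the results linearly. The data are $M$ equispaced projections in Gaussian white noise of small level $\varepsilon$. The images are piecewise $C^2$ with a bounded number of smooth, positively curved, mutually non-tangent edges, and with jumps bounded from below. We show that the best worst-case mean squared error of such methods has exact order $M^{-1}$ for $M\le\varepsilon^{-1}$, and
$$M^{-1/4}\varepsilon^{3/4}(\log 1/\varepsilon)^{-1/8}\qquad\text{for } M\ge\varepsilon^{-1}(\log 1/\varepsilon)^4 .$$
For $M=\varepsilon^{-2}=N$ this is $N^{-5/8}(\log N)^{-1/8}$. In that regime, Tikhonov smoothing of the projections cannot improve on the linear rate $N^{-1/2}$ under any parameter rule, whereas joint processing of the views achieves $O(N^{-2/3})$. If edges may be arbitrarily close to one another, the best view-by-view rate falls back to $N^{-1/2}$.

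*Key words and phrases:* Radon transform, two-step regularization, parameter rule, edge detection, minimax rate

*AMS Mathematics Subject Classification:* 44A12, 62G05, 65J20, 92C55, 94A20

## 1 Introduction

We consider the recovery of a function $f$ on the closed unit disc $D$ from $M$ noisy projections
$$Y_j=R_{\theta_j}f+\varepsilon\xi_j,\qquad R_\theta f(t)=\int f(t\theta+y\theta^\perp)\,dy,\qquad j=1,\dots,M. \tag{1.1}$$
Here $\theta_j=(\cos\phi_j,\sin\phi_j)$ with $\phi_j=\pi j/M$, and the $\xi_j$ are independent standard Gaussian white noises on $\mathbb R$. A detector with $N$ cells and a fixed noise variance per cell corresponds to $\varepsilon^2\asymp1/N$.

Ramlau and Teschke [14, Section 5.3] smooth every projection by Tikhonov regularization of a Sobolev embedding, with a parameter chosen from that projection alone. They then apply filtered backprojection. They test this scheme on phantoms with edges but give no error analysis for it. It has the form
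$$\tilde f=\sum_{j=1}^M\Phi_j(Y_j). \tag{1.2}$$
We call (1.2) a *view-by-view method* when the $\Phi_j$ are arbitrary measurable maps into $L_2(D)$. They may depend on $j$, $M$, $\varepsilon$ and the class of images. Any denoiser of single projections, followed by any linear reconstruction, is of this form.

How accurately can a view-by-view method recover an image with edges?

The known theory treats the sinogram as a whole. Suppose that all directions are observed in white noise of level $n^{-1/2}$, which corresponds to $n=M/\varepsilon^2$. For piecewise $C^2$ images with $C^2$ edges, linear methods have mean squared error of order $n^{-1/4}$. Up to lower-order factors, wavelet–vaguelette shrinkage [5] gives $n^{-1/3}$, and curvelets [2] and shearlets [3] give the optimal $n^{-2/5}$; see [2] for the comparison. These nonlinear methods threshold coefficients that mix many views, so they are not of the form (1.2).

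Convergence rates for data smoothing followed by inversion are given in [9], and convex edges are estimated from tomographic data in [6]. Averages of local estimators are studied in distributed regression [16]. To our knowledge, the best accuracy attainable under the constraint (1.2) has not been determined.

Our main result, Theorem 4.1, gives this accuracy for the class of Definition 2.1. It is sharp up to constants, except in a range of $M$ of logarithmic width, where the bounds differ by a power of $\log(1/\varepsilon)$. For $M=\varepsilon^{-2}=N$ our results read as follows.

| Method | Worst-case mean squared error |
|---|---|
| best linear method | $\asymp N^{-1/2}$ |
| Tikhonov smoothing of each view, any parameter rule | $\ge cN^{-1/2}$ |
| best view-by-view method | $\asymp N^{-5/8}(\log N)^{-1/8}$ |
| best view-by-view method, edges not separated | $\asymp N^{-1/2}$ |
| best unrestricted method | $\le CN^{-2/3}$ |

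The new exponent has the following origin. A single view locates an edge to within $w=\varepsilon/\sqrt{\log(1/\varepsilon)}$. Finer details are buried in the noise of that view, but they can be passed on in a window of width $w$ and recovered by averaging. At resolution $1/K$ this costs a squared bias $1/K$ and a variance $wK^3/n$. We prove that no choice of the maps $\Phi_j$ improves on the balance of these two terms.

Section 2 describes the images and the discrete backprojection. Section 3 constructs the method, and Section 4 proves the matching lower bounds. Section 5 establishes the other rows of the table, and Section 6 draws a consequence for the design of a scan.

## 2 Image Model and Discrete Backprojection

Fix $J\ge3$ and $A\ge100$.

**Definition 2.1** *The class $\mathcal F^*$ consists of the functions $f=f_0+\sum_l f_l1_{\Omega_l}$, with at most $J$ terms in the sum, such that*

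1. *all $f_l$ have $C^2(\mathbb R^2)$ norm at most $A$, $\operatorname{supp}f_0\subset D$, and $|f_l|\ge1/A$ on $\partial\Omega_l$ for $l\ge1$;*
2. *each $\Omega_l\subset D$ is convex, its boundary has curvature at least $1/A$, and the arclength parametrization of the boundary has $C^4$ norm at most $A$.*

*The class $\mathcal F\subset\mathcal F^*$ is defined by the additional condition*

3. *points of two different boundaries at which the tangents are parallel have distance at least $1/A$.*

Edges in $\mathcal F$ may cross. A phantom made of finitely many ellipses in $D$, no two of them tangent, belongs to $\mathcal F$ for suitable $J$ and $A$.

The *risk* of $\tilde f$ is $\mathsf E\|\tilde f-f\|^2_{L_2(D)}$. We write $\mathcal R(\mathcal F)$ for the infimum, over all methods (1.2), of the supremum of the risk over $\mathcal F$. We put
$$n=M/\varepsilon^2,\qquad \ell=\log(1/\varepsilon),\qquad w=\varepsilon/\sqrt\ell .$$
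Throughout, $\varepsilon\le\varepsilon_0$. The positive constants $\varepsilon_0,c,C$ depend only on $J$ and $A$, and in Theorem 5.2 also on the Sobolev index. The Fourier transform is $\hat g(\rho)=\int g(t)e^{-i\rho t}dt$.

**Lemma 2.1** *Let $f\in\mathcal F^*$ and $g=R_\theta f$. Let $\tau_\nu=x_\nu\cdot\theta$, where $x_\nu$ runs through the at most $2J$ boundary points with normal $\pm\theta$. Then, uniformly for $\rho\ge1$,*
$$\hat g(\rho)=\rho^{-3/2}\sum_\nu a_\nu e^{-i\rho\tau_\nu}+O(\rho^{-2}),\qquad a_*\le|a_\nu|\le C, \tag{2.1}$$
*where $a_*>0$ depends only on $A$. If $f\in\mathcal F$ and $0<d<1/(2A)$, at most $C(Md+1)$ of the directions $\theta_j$ have two of the $\tau_\nu$ closer than $d$.*

**Proof** We have $\hat g(\rho)=\hat f(\rho\theta)$, and $f_0$ contributes $O(\rho^{-2})$. Two applications of the divergence theorem show that $f_l1_{\Omega_l}$ contributes
$$\frac i\rho\int_{\partial\Omega_l}f_l\,(\theta\cdot\mathbf n)\,e^{-i\rho\theta\cdot x}\,ds+O(\rho^{-2}).$$
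The amplitude is $C^2$, and the phase is $C^4$ with two uniformly nondegenerate critical points. Stationary phase [7, Theorem 7.7.5 with $k=1$] evaluates the integral with uniform error $O(\rho^{-1})$. This gives (2.1) with $|a_\nu|=(2\pi/\kappa_\nu)^{1/2}|f_l(x_\nu)|$, where $\kappa_\nu$ is the curvature at $x_\nu$.

As functions of the angle $\phi$, the points satisfy $x_\nu'=\pm\theta^\perp/\kappa_\nu$. Hence $\tau_\nu'=x_\nu\cdot\theta^\perp$ and $|\tau_\nu''|\le C$. For $\nu\ne\nu'$ the difference $\sigma=\tau_\nu-\tau_{\nu'}$ therefore obeys
$$\sigma^2+\sigma'^2=|x_\nu-x_{\nu'}|^2\ge A^{-2}.$$
For different boundaries this is condition 3. For the same boundary it holds because the width is at least $2/A$. Thus $[0,\pi]$ splits into at most $C$ intervals, on each of which either $|\sigma|\ge1/(2A)$ or $|\sigma'|\ge1/(2A)$. The set $\{|\sigma|<d\}$ is then a union of at most $C$ intervals of length at most $4Ad$. ■

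Let $\chi$ be smooth, even, with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $S_K$ and $\Lambda$ be the Fourier multipliers $\chi(\rho/K)$ and $|\rho|$. Filtered backprojection of $e=(e_j)$ is
$$\mathcal Be(x)=\frac1{2M}\sum_{j=1}^M(\Lambda e_j)(x\cdot\theta_j).$$
The next lemma is a variant of standard sampling estimates; cf. [12, 15].

**Lemma 2.2**

1. *If every $e_j\in L_2(\mathbb R)$ has spectrum in $[-M,M]$, then $\|\mathcal Be\|^2_{L_2(D)}\le\frac CM\sum_j\int|\rho||\hat e_j|^2d\rho$.*
2. *If $f\in\mathcal F^*$, $g_j=R_{\theta_j}f$ and $1\le K\le M/8$, then $\|\mathcal B(S_Kg_j)_j-f\|^2_{L_2(D)}\le C/K$.*

**Proof** Let $m$ be the sum of the measures $M^{-1}|\rho|\,d\rho$ on the segments $\{\rho\theta_j:|\rho|\le M\}$, and put $E(\rho\theta_j)=\hat e_j(\rho)$. Then $\mathcal Be(x)=(4\pi)^{-1}\int E(\zeta)e^{i\zeta\cdot x}dm(\zeta)$.

A unit disc centred at distance $y\le M+1$ from the origin meets at most $C(1+M/(1+y))$ segments. Each contributes mass at most $2(1+y)/M$. So every unit disc has $m$-measure at most $C$. Choose a Schwartz function $\eta\ge1_D$ with $\hat\eta$ supported in the unit disc. Schur's test gives
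$$\int\eta|\mathcal Be|^2\le C\iint|\hat\eta(\zeta-\zeta')||E(\zeta)||E(\zeta')|\,dm\,dm\le C\int|E|^2dm,$$
which is assertion 1.

For assertion 2 we write
$$\mathcal B(S_Kg_j)_j(x)=\frac1{4\pi}\int_D f(y)\int|\rho|\chi(\rho/K)\,\frac1M\sum_j\cos(\rho\theta_j\cdot(x-y))\,d\rho\,dy .$$
The argument of the cosine is at most $4K\le M/2$ in modulus. For its Taylor polynomial of degree $2M-2$, the mean over $j$ equals the mean over all directions. The remainder is at most $(M/2)^{2M}/(2M)!\le(e/4)^{2M}$.

Hence, up to a uniform error $CK^2(e/4)^{2M}\le C/K$ on $D$, the left side is the function with Fourier transform $\chi(|\zeta|/K)\hat f(\zeta)$. By (2.1), the squared distance of that function from $f$ is at most $C\int_K^\infty\rho^{-2}d\rho$. ■

## 3 Edge Detection and a Data-driven Filter

We first estimate the points $\tau_\nu$ from one view $Y=g+\sqrt2\,\varepsilon\xi$. Each octave of frequencies locates them to within $\varepsilon$, and we average over about $\ell$ octaves. Such a logarithmic gain is familiar from almost regular location problems [8].

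Choose $b_0,b_1\in C_c^\infty(1/2,1)$ with
$$b_0\ge0,\qquad \int b_0=1,\qquad \int b_1=0,\qquad \int\rho\, b_1(\rho)\,d\rho=i.$$
Then $\hat b_0(y)=1+O(y)$ and $\hat b_1(y)=y+O(y^2)$. Moreover, $|\hat b_0(y)|\ge\cos\frac12>\frac78$ for $|y|\le\frac12$. For $m=0,1$ and $k\ge2$ define
$$Z_{m,k}(t)=\frac1k\int\hat Y(\rho)\,\rho^{3/2}e^{i\rho t}\,b_m(\rho/k)\,d\rho .$$
By (2.1),
$$\mathsf EZ_{m,k}(t)=\sum_\nu a_\nu\hat b_m(k(\tau_\nu-t))+O(k^{-1/2}). \tag{3.1}$$
The noise in $Z_{m,k}(t)$ is Gaussian with second moment $C\varepsilon^2k^2$. It is uncorrelated for different powers of two $k$, since the frequency supports are disjoint.

Put $h=\varepsilon^{19/20}$, $\Gamma=h\mathbb Z\cap[-2,2]$ and $k_1=\varepsilon^{-3/4}$. Let $\mathcal K$ be the set of powers of two in $[\varepsilon^{-3/4},\varepsilon^{-4/5}]$, so that $\#\mathcal K\asymp\ell$. We define
$$U(t)=\frac1{\#\mathcal K}\sum_{k\in\mathcal K}\frac{Z_{1,k}(t)}k,\qquad
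\Sigma=\{0\}\cup\Big\{t+\operatorname{Re}\frac{U(t)}{Z_{0,k_1}(t)}:\ t\in\Gamma,\ |Z_{0,1/h}(t)|\ge\frac{a_*}2\Big\}.$$

**Lemma 3.1** *We have $\mathsf E\#\Sigma\le C$. If the $\tau_\nu$ are at mutual distance at least $\varepsilon^{2/3}$, then $\mathsf E\operatorname{dist}(\tau_\nu,\Sigma)^2\le Cw^2$ for every $\nu$.*

**Proof** Let $\mathcal E$ be the event that, for all $t\in\Gamma$, the noise in $Z_{0,1/h}(t)$ is at most $a_*/8$ and the noise in $Z_{0,k_1}(t)$ is at most $\varepsilon^{1/5}$. The standard deviations are $C\varepsilon^{1/20}$ and $C\varepsilon^{1/4}$. Hence
$$\mathsf P(\mathcal E^c)\le Ch^{-1}\exp(-c\varepsilon^{-1/10})\le C\varepsilon^4 .$$
On $\mathcal E$, (3.1) and the decay of $\hat b_0$ show that every selected $t$ lies within $Ch$ of some $\tau_\nu$. Since $\#\Gamma\le C/h$, the first assertion follows.

Now let $t\in\Gamma$ be nearest to $\tau_\nu$. For $k\ge k_1$ and $\nu'\neq\nu$ we have $k|\tau_{\nu'}-t|\ge\frac12\varepsilon^{-1/12}$. So the other terms in (3.1) are smaller than any power of $\varepsilon$. On $\mathcal E$ the point $t$ is therefore selected, and
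$$Z_{0,k_1}(t)=a_\nu+O(k_1h+k_1^{-1/2}+\varepsilon^{1/5})=a_\nu+O(\varepsilon^{1/5}).$$
For $k\in\mathcal K$ we have $kh^2+k^{-3/2}\le2\varepsilon^{11/10}$. Thus
$$U(t)=a_\nu(\tau_\nu-t)+O(\varepsilon^{11/10})+\zeta,\qquad \mathsf E|\zeta|^2\le C\varepsilon^2/\#\mathcal K\le Cw^2 .$$
It follows that on $\mathcal E$
$$\operatorname{dist}(\tau_\nu,\Sigma)\le C(h\varepsilon^{1/5}+\varepsilon^{11/10}+|\zeta|)\le C(w+|\zeta|).$$
Off $\mathcal E$ the distance is at most $1$, because $0\in\Sigma$. ■

We now define the filter. With auxiliary independent white noises $\xi_j'$, form $Y_j^\pm=Y_j\pm\varepsilon\xi_j'$. These are independent observations of $g_j=R_{\theta_j}f$ at noise level $\sqrt2\,\varepsilon$. Compute $\Sigma_j$ from $Y_j^+$.

Let $K$ be a power of two with $2\le K\le M/8$. Put $\omega=\max(w,1/K)$, and let $K_0$ be the least power of two with $K_0\ge K\sqrt\omega$. For powers of two $k$ in $(K_0,K]$ put
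$$P_k=S_k-S_{k/2},\qquad \tilde P_k=S_{2k}-S_{k/4},\qquad \omega_k=\omega(K/k)^2,$$
$$W_{j,k}=\{t:\operatorname{dist}(t,\Sigma_j)\le\omega_k\}.$$
Note that $\tilde P_kP_k=P_k$. The reconstruction is
$$\tilde f=\mathcal B(\tilde g_j)_j,\qquad \tilde g_j=S_{K_0}Y_j^-+\sum_{K_0<k\le K}\tilde P_k\big(1_{W_{j,k}}P_kY_j^-\big). \tag{3.2}$$
Averaging over the auxiliary noises gives a method of the form (1.2). By Jensen's inequality, this does not increase the risk.

**Proposition 3.1** *For $f\in\mathcal F$, the risk of (3.2) is at most $C(1/K+\omega K^3/n)$.*

**Proof** Condition on all $\Sigma_j$. The conditional mean of $\tilde g_j$ is $S_Kg_j-e_j$, where
$$e_j=\sum_k\tilde P_k(1_{W_{j,k}^c}P_kg_j).$$
The noise terms of different views are conditionally independent and centred.

We have $\mathsf E|P_k\xi(t)|^2\le Ck$ and $|W_{j,k}|\le2\omega_k\#\Sigma_j$. The multipliers $\tilde P_k$ have bounded overlap. By Lemma 3.1 the expected conditional variance is therefore at most
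$$\frac{C\varepsilon^2}M\Big(K_0^3+\sum_kk^3\omega_k\Big)\le\frac{C\omega K^3}n .$$

By Lemma 2.2, the squared conditional bias is at most
$$\frac CK+\frac CM\sum_j\beta_j,\qquad \beta_j=\sum_{K_0<k\le K}k\,\|1_{W_{j,k}^c}P_kg_j\|^2 .$$
Formula (2.1) gives, with a fixed Schwartz function $\gamma$,
$$P_kg_j(t)=k^{-1/2}\sum_\nu\operatorname{Re}\big(a_\nu\gamma(k(t-\tau_\nu))\big)+r_k(t),\qquad\|r_k\|^2\le Ck^{-3}.$$
Outside $W_{j,k}$ we have $\omega_k\le|t-\tau_\nu|+\operatorname{dist}(\tau_\nu,\Sigma_j)$. Hence
$$\int_{W_{j,k}^c}|\gamma(k(t-\tau_\nu))|^2dt\le\frac C{k\,\omega_k^2}\big(k^{-2}+\operatorname{dist}(\tau_\nu,\Sigma_j)^2\big).$$
For a view that satisfies the separation hypothesis of Lemma 3.1, we obtain
$$\mathsf E\beta_j\le C\sum_k\Big(\frac1{k^2}+\frac{k+w^2k^3}{\omega^2K^4}\Big)\le C\Big(\frac1{K_0^2}+\frac1{\omega^2K^3}+\frac1K\Big)\le\frac CK .$$

For the remaining views we use $\beta_j\le\sum_kk\|P_kg_j\|^2\le C/K_0$. By Lemma 2.1 their proportion is at most $C(\varepsilon^{2/3}+1/M)$. Since $K_0\ge\max(1,K\sqrt w)$ and $\varepsilon^{2/3}\le\sqrt w$, they contribute at most $C/K$. ■

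## 4 Lower Bounds and Order Optimal Convergence

The lower bounds of this section hold for arbitrary directions $\theta_j$. The idea is to fix a point $x$ and translate the object. As a function of the translation, the mean of $\tilde f(x)$ is then a sum of $M$ ridge functions. Each of them can oscillate only at the cost of variance.

Let $B_a$ be the centred disc of radius $a$. Put $r=1/4$ and let $0<u\le1/96$. We use the two templates
$$F_1=1_{B_r},\qquad F_2=1_{B_r}-2\cdot1_{B_{r+4u}}+1_{B_{r+8u}}.$$
Their translates by $|z|\le2/3$ lie in $\mathcal F$ and in $\mathcal F^*$, respectively. For either template $F$, the projection $q=R_\theta F$ does not depend on $\theta$. The translate $F(\cdot-z)$ has projections $q(\cdot-z\cdot\theta_j)$.

For a real statistic $G$ of the observation $q(\cdot-t)+\varepsilon\xi$, denote the mean by $\mu_G(t)$ and the variance by $v_G(t)$. The likelihood ratio of $t$ with respect to $t'$ is
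$$L(y)=e^{\xi(y)-\|y\|^2/2},\qquad y=\frac{q(\cdot-t)-q(\cdot-t')}\varepsilon,\qquad\operatorname{Var}L(y)=e^{\|y\|^2}-1. \tag{4.1}$$
In particular, $\mu_G$ is finite and bounded as soon as $G$ is square integrable for one $t'$.

Take a method (1.2) whose risk on the translates is bounded by $\mathcal Q<\infty$. Choose jointly measurable versions of $G_j=\Phi_j(Y_j)(x)$. For $|x|\le1/4$ let $Q_x=x+B_{\sqrt2r}$, which lies in $B_{2/3}$, and define
$$b_x^2=\int_{Q_x}\Big(\sum_j\mu_{G_j}(z\cdot\theta_j)-F(z-x)\Big)^2dz,\qquad V_x=\sum_j\int_{Q_x}v_{G_j}(z\cdot\theta_j)\,dz .$$
Independence of the views and Fubini's theorem give
$$\int_{|x|\le1/4}(b_x^2+V_x)\,dx\le C\mathcal Q . \tag{4.2}$$

The first bound is one of ridge approximation. Its proof follows the Chebyshev–Fourier method of Logan and Shepp [11] and Oskolkov [13].

**Lemma 4.1** *For $F=F_1$ we have $\mathcal Q\ge c/M$.*

**Proof** After rescaling $Q_x$ to $D$, it suffices to show that $F_0=1_{\{|y|^2\le1/2\}}$ has squared distance at least $c/M$ from every sum of ridge functions with directions $\theta_j$.

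The orthogonal polynomials of degree $2k$ on $D$ have the orthonormal Zernike basis $e_{k,l}$, $|l|\le k$, where $e_{k,l}$ has angular frequency $2l$. Here $e_{k,0}=\sqrt{(2k+1)/\pi}\,L_k(2|y|^2-1)$, with $L_k$ the Legendre polynomial. The component in this space of a ridge function with direction $\theta_j$ is a multiple of the Chebyshev ridge polynomial $U_{2k}(y\cdot\theta_j)$; see [11, 13]. Its coordinates are proportional to $(e^{-2il\phi_j})_{|l|\le k}$.

The component of $F_0$ is $c_ke_{k,0}$, where
$$c_k=\frac{\sqrt{\pi(2k+1)}}2\cdot\frac{L_{k+1}(0)-L_{k-1}(0)}{2k+1}.$$
For odd $k$, the values $L_{k\pm1}(0)$ have opposite signs and modulus at least $ck^{-1/2}$. Hence $|c_k|\ge c/k$.

Let $k\ge2M$, and let $\mathcal S\subset\mathbb C^{k+1}$ be spanned by the vectors $(e^{-2il\phi_j})_{0\le l\le k}$. The squared distances of the $k+1$ unit vectors from $\mathcal S$ sum to at least $k+1-M$. So one of them, with index $l_0$, is at least $1/2$.

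The coordinates $-l_0,\dots,k-l_0$ of any ridge sum form a vector of $\mathcal S$. Those of $e_{k,0}$ form the unit vector with index $l_0$. Degree $2k$ therefore contributes at least $c_k^2/2$ to the squared distance. Summing over odd $k\ge2M$ gives $b_x^2\ge c/M$, and (4.2) completes the proof. ■

Write $\Delta_u^2g(t)=g(t+u)-2g(t)+g(t-u)$. We need a test function whose projection is a second difference. Fix a nonzero $H_0\ge0$ in $C_c^\infty(2,3)$, and put
$$H(t)=H_0((|t|-r)/u),\qquad p=\Delta_u^2H.$$

**Lemma 4.2** *There is a radial $\psi$ supported in $B_{r+4u}$ with $R_\theta\psi=p$ and $\|\psi\|\le C$, such that $|\langle F,\psi\rangle|\ge c\sqrt u$ for both templates.*

**Proof** The function $p$ is smooth, even and supported in $r<|t|<r+4u$. Abel's inversion formula gives
$$\psi(y)=-\frac1\pi\int_{|y|}^\infty \frac{p'(t)}{\sqrt{t^2-|y|^2}}\,dt .$$
By the projection theorem, $\|\psi\|^2\le C\int|\rho||\hat p|^2\le C\|p\|\|p'\|\le C$.

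We have $\int\psi=\int p=0$, so the two larger discs in $F_2$ contribute nothing. With $\Psi(t)=t(t^2-r^2)^{-1/2}$,
$$-\langle F,\psi\rangle=\int_{|y|>r}\psi=-2\int_r^\infty p'(t)\sqrt{t^2-r^2}\,dt=2\int_r^\infty p\,\Psi=2\int_r^\infty H\,\Delta_u^2\Psi .$$
On $(r,r+4u)$ we have $\Psi''=3r^2t(t^2-r^2)^{-5/2}\ge cu^{-5/2}$. The last integral is thus at least $cu\cdot u^2\cdot u^{-5/2}$. ■

**Proposition 4.1** *Let $0<\omega\le1/24$ and $nu^4\le24\,\omega$. Suppose that for almost every $x$ all the statistics $G=G_j$ satisfy*
$$|\Delta_u^2\mu_G(t)|^2\le C(u/\varepsilon)^2\,v_G(t')\qquad\text{whenever }|t-t'|\le\omega. \tag{4.3}$$
*Then $\mathcal Q\ge cu$.*

**Proof** We test against $\psi(z-x)$. Lemma 4.2 gives
$$c\sqrt u\le Cb_x+\sum_j\Big|\int H(t)\,\Delta_u^2\mu_{G_j}(t+x\cdot\theta_j)\,dt\Big| .$$
For $t\in\operatorname{supp}H$ we have $|t|+\omega\le1/3$. The chords of $Q_x$ at distance at most $1/3$ from $x$ have length at least $1/5$. Averaging (4.3) over $t'$ therefore gives
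$$|\Delta_u^2\mu_{G_j}(t+x\cdot\theta_j)|^2\le\frac{Cu^2}{\varepsilon^2\omega}\int_{Q_x}v_{G_j}(z\cdot\theta_j)\,dz .$$
We use $\|H\|_1\le Cu$ and the Cauchy–Schwarz inequality in $j$ to obtain
$$c\sqrt u\le Cb_x+C(nu^4/\omega)^{1/2}V_x^{1/2}.$$
Hence $b_x^2+V_x\ge cu$, and (4.2) applies. ■

The next lemma is a variance inequality of Hammersley–Chapman–Robbins type; see [4, Theorem 2.5] for the general multi-point form. What matters here is that $t'$ ranges over an interval of length $2w$, which may be much longer than $u$.

**Lemma 4.3** *Let $F=F_1$ and $u\le\varepsilon\ell^{-9/8}$. Then every statistic $G$ that is square integrable for some shift satisfies (4.3) with $\omega=w$.*

**Proof** From $|\hat q(\rho)|\le C(1+|\rho|)^{-3/2}$ we get
$$\|q(\cdot-t)-q\|^2\le Ct^2\log(1/|t|)\quad(|t|\le\tfrac12),\qquad\|\Delta_u^2q\|\le Cu. \tag{4.4}$$
Let $y_0,y_\pm$ be the vectors in (4.1) for the shifts $t$ and $t\pm u$, relative to $t'$. These shifts are within $2w$ of $t'$, and $w^2\log(1/w)\le C\varepsilon^2$. So all three vectors have norm at most $C$. Since $u\log(1/u)\le C\varepsilon$, we also have
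$$\|y_+-2y_0+y_-\|\le Cu/\varepsilon,\qquad\|y_\pm-y_0\|^2\le Cu/\varepsilon .$$

The first two derivatives of $L$ at $y$ in a direction $k$ are
$$L(y)\big(\xi(k)-\langle y,k\rangle\big)\qquad\text{and}\qquad L(y)\big((\xi(k)-\langle y,k\rangle)^2-\|k\|^2\big).$$
For bounded $y$ their $L_2(\mathsf P)$ norms are at most $C\|k\|$ and $C\|k\|^2$. By Taylor's formula, $X=L(y_+)-2L(y_0)+L(y_-)$ satisfies $\mathsf EX^2\le C(u/\varepsilon)^2$.

Finally, $\mathsf EX=0$, so $\Delta_u^2\mu_G(t)=\mathsf E_{t'}[(G-\mu_G(t'))X]$. The Cauchy–Schwarz inequality gives (4.3). ■

**Theorem 4.1** *For $\varepsilon\le\varepsilon_0$,*
$$\mathcal R(\mathcal F)\asymp\begin{cases}M^{-1},&1\le M\le\varepsilon^{-1},\\[2pt] M^{-1/4}\,\varepsilon^{3/4}\,\ell^{-1/8},&M\ge\ell^4\varepsilon^{-1}.\end{cases}$$
*For the remaining $M$ we have $c\,\varepsilon\ell^{-9/8}\le\mathcal R(\mathcal F)\le C\varepsilon$. The lower bounds already hold for the translates of a single disc, and for any choice of $M$ directions.*

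**Proof** Put $u_*=(w/n)^{1/4}=M^{-1/4}\varepsilon^{3/4}\ell^{-1/8}$. Then $u_*\le\varepsilon\ell^{-9/8}$ exactly when $M\ge\ell^4/\varepsilon$.

Lemma 4.1 gives the lower bound $c/M$. Lemma 4.3 and Proposition 4.1, with $\omega=w$ and $u=\min(u_*,\varepsilon\ell^{-9/8})$, give the other two lower bounds.

For the upper bounds we may assume $M\ge16$, since otherwise $\tilde f=0$ suffices. If $M<\ell^4/\varepsilon$, take the largest power of two $K\le\frac18\min(M,1/\varepsilon)$. Then $\omega=1/K$, and Proposition 3.1 gives the bound $C/K$.

If $M\ge\ell^4/\varepsilon$, take the power of two $K\in[1/u_*,2/u_*)$. Then $\omega=w$, and $K\le M/8$ because $Mu_*\ge\ell^{23/8}$. Proposition 3.1 gives the bound $Cu_*$. ■

## 5 Further Reconstruction Schemes

We call a method *linear* if $\tilde f(x)=b(x)+\sum_j\langle Y_j,k_{j,x}\rangle$ with deterministic $b$ and $k_{j,x}\in L_2(\mathbb R)$. The following is the finite-view form of the known linear rate.

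**Theorem 5.1** *The best worst-case risk of linear methods, over $\mathcal F$ or over $\mathcal F^*$, has order $M^{-1}+n^{-1/4}$.*

**Proof** For $M\ge8$, Lemma 2.2 shows that $\mathcal B(S_KY_j)_j$ has risk at most $C(1/K+K^3/n)$. We take $K=\min(M/8,n^{1/4})$. For smaller $M$ we take $\tilde f=0$.

Conversely, a statistic $b+\langle Y,k\rangle$ has constant variance $\varepsilon^2\|k\|^2$. By (4.4) it satisfies (4.3) for $F_1$ and all $t,t'$. Apply Lemma 4.1, and Proposition 4.1 with $\omega=1/24$ and $u=n^{-1/4}$. ■

We turn to the scheme of [14], written with the Fourier transform on the line. For fixed $s>0$ let $T_\alpha$ be the multiplier $(1+\alpha(1+\rho^2)^s)^{-1}$, and put
$$\tilde f=\mathcal B\big(S_{M/8}T_{\alpha_j}Y_j\big)_j,\qquad\alpha_j=\alpha_j(Y_j)\ge0. \tag{5.1}$$
This method is nonlinear, because $\alpha_j$ depends on the data.

**Theorem 5.2** *Let $\varepsilon^{-1}\le M\le A\varepsilon^{-2}$. For all measurable parameter rules $\alpha_j(Y_j)$, the risk of (5.1) at $f=1_{B_r}$ is at least $cn^{-1/4}$.*

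**Proof** Let $u=\lambda n^{-1/4}$, with a large constant $\lambda$ to be chosen. Then $\varepsilon\le Cu/\lambda$ and $u\le\lambda\varepsilon^{3/4}$. Also $Mu\ge\varepsilon^{-1/4}$. Put $X_{j,\alpha}=\Lambda S_{M/8}T_\alpha Y_j$, so that
$$\langle\tilde f,\psi\rangle=\frac1{2M}\sum_j\langle X_{j,\alpha_j},p\rangle .$$

We first show that small parameters must occur with substantial probability. Since $|\hat p(\rho)|\le Cu(1+u|\rho|)^{-2}$, the signal part of $\langle X_{j,\alpha},p\rangle$ is at most $C\sqrt u\,\Theta(\alpha u^{-2s})$ in modulus, where
$$\Theta(a)=\int\frac{dy}{|y|^{1/2}(1+|y|)^2(1+a|y|^{2s})}.$$
This function is bounded and decreases to zero.

Each $T_\alpha$ is a mixture, of total mass at most one, of sharp low-pass filters. The noise part is a Gaussian martingale in the cut-off frequency. By Doob's inequality, its supremum over $\alpha$ has expectation at most $2\varepsilon\|p'\|\le C\sqrt u/\lambda$.

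Let $\bar\pi=M^{-1}\sum_j\mathsf P(\alpha_j\le\lambda u^{2s})$. Lemma 4.2 now yields
$$c\sqrt u\le C\,(\text{risk})^{1/2}+C\sqrt u\,\big(\lambda^{-1}+\Theta(\lambda)+\bar\pi\big),$$
with constants independent of $\lambda$. We fix $\lambda$ so large that either the risk is at least $cu$, or $\bar\pi\ge c$. It remains to treat the second case.

Let $I=[-\frac12,\frac12]$ and $\bar X_j=\mathsf EX_{j,\alpha_j}$. Fix $\alpha\le\lambda u^{2s}$. On the band $1/u\le|\rho|\le2/u$, the multiplier defining $X_{j,\alpha}$ is at least $c/u$. Let $\Pi$ be the projection onto this band. In law, the noise in $X_{j,\alpha}$ is then $c\varepsilon u^{-1}\Pi\xi$ plus an independent Gaussian process.

The variable $\|\Pi\xi\|^2_{L_2(I)}$ is a sum of independent $\chi_1^2$ variables with weights in $[0,1]$ that sum to $1/(\pi u)$. Anderson's inequality [1] and Chernoff's bound give
$$\mathsf P\big(\|X_{j,\alpha}-\bar X_j\|^2_{L_2(I)}\le c\,\varepsilon^2u^{-3}\big)\le e^{-c/u}.$$

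We apply this on a grid of mesh $M^{-4s-4}$ in $[0,\lambda u^{2s}]\subset[0,1]$. The union bound tends to zero with $\varepsilon$. Since $\mathsf E\|\partial_\alpha X_{j,\alpha}\|^2_{L_2(I)}\le CM^{4s+3}$, the largest squared deviation of $X_{j,\alpha}$ from its value at the nearest grid point has expectation at most $C/M$. This is negligible, because $\varepsilon^2u^{-3}\asymp Mu\to\infty$.

So, with probability $1-o(1)$, we have $\|X_{j,\alpha}-\bar X_j\|^2_{L_2(I)}\ge c\varepsilon^2u^{-3}$ for all $\alpha\le\lambda u^{2s}$ simultaneously. By independence of the views, the risk is at least
$$\frac1{4M^2}\sum_j\mathsf E\|X_{j,\alpha_j}-\bar X_j\|^2_{L_2(I)}\ge\frac{c\,(\bar\pi-o(1))}{nu^3}\ge cu .$$
■

The next result shows that condition 3 of Definition 2.1 cannot be dropped.

**Theorem 5.3** *If $M\ge\varepsilon^{-2}/A$, then $\mathcal R(\mathcal F^*)\asymp n^{-1/4}$.*

**Proof** The upper bound follows from Theorem 5.1. For the lower bound take $F=F_2$ and $u=n^{-1/4}\le C\varepsilon$.

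The Fourier transform of $1_{B_a}$ is $2\pi aJ_1(a\rho)/\rho$. For $a\in[1/4,1/3]$ it is $O(|\rho|^{-3/2})$, and its second derivative in $a$ is $O((1+|\rho|)^{1/2})$. Hence
$$|\hat q(\rho)|\le C\min\big(u^2(1+|\rho|)^{1/2},\,|\rho|^{-3/2}\big),$$
which gives $\|q\|\le Cu$.

By (4.1) and the Cauchy–Schwarz inequality, $|\mu_G(t)-\mu_G(t')|^2\le C(u/\varepsilon)^2v_G(t')$ for all $t,t'$. So (4.3) holds with $\omega=1/24$, and Proposition 4.1 applies. ■

Finally, we check that the loss in Theorem 4.1 is caused by the constraint (1.2) and not by the data. A standard least squares argument suffices. We do not claim that its rate is optimal.

**Theorem 5.4** *There is an estimator, using all views jointly, whose risk on $\mathcal F^*$ is at most $C(M^{-1}+n^{-1/3})$.*

**Proof** We may assume $M\ge8$. Put $\delta=n^{-1/3}$. Approximate the densities uniformly to within $\delta$, and the boundary curves to within $\delta^2$. By the entropy bounds for $C^k$ balls [10], $\mathcal F^*$ contains a $C\delta$-net $\mathcal N$ for the $L_2$ norm with $\log\#\mathcal N\le C/\delta$.

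Let $\tilde f$ maximize the likelihood over $\mathcal N$, and let $f^\circ\in\mathcal N$ be nearest to $f$. Put $\|f\|_M^2=M^{-1}\sum_j\|R_{\theta_j}f\|^2$, which is at most $2\|f\|^2$. Comparing likelihoods gives
$$\|\tilde f-f\|_M^2\le\|f^\circ-f\|_M^2+2n^{-1/2}Z\,\|\tilde f-f^\circ\|_M,$$
where $Z$ is the largest modulus of at most $\#\mathcal N$ standard normal variables. Since $\mathsf EZ^2\le C/\delta$, we get $\mathsf E\|\tilde f-f\|_M^2\le C\delta^2$.

Both parts of Lemma 2.2 together give $\|\tilde f-f\|^2\le C/K+CK\|\tilde f-f\|_M^2$. We take $K=\min(M/8,1/\delta)$. ■

## 6 Application to Scan Design

The quantity $n=M/\varepsilon^2$ measures the total exposure. Once $M\ge n^{1/3}$, the bounds of Theorems 5.1 and 5.4 do not depend on how this exposure is divided among the views. For view-by-view methods the division matters. When $M\ge\ell^4/\varepsilon$, Theorem 4.1 reads
$$\mathcal R(\mathcal F)\asymp n^{-3/8}(M/\ell)^{1/8}.$$
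Spreading a fixed exposure over more views thus increases the error.

**Corollary 6.1** *For $\varepsilon\le\varepsilon_0$ and any number and placement of the views, $\mathcal R(\mathcal F)\ge cn^{-1/3}(\log n)^{-9/8}$. For equispaced views with $M=\lfloor1/\varepsilon\rfloor$, we have $\mathcal R(\mathcal F)\asymp n^{-1/3}$.*

**Proof** If $M\le1/\varepsilon$, then $M\le n^{1/3}$. Otherwise $\varepsilon\ge n^{-1/3}$, and $\ell\le\log n$. Insert these inequalities into Theorem 4.1. ■

With about $n^{1/3}$ views, separate processing therefore reaches the wavelet–vaguelette exponent $1/3$. No design with $\varepsilon\le\varepsilon_0$ brings it to the curvelet exponent $2/5$.

**Remark 6.1** The results concern the model (1.1), with Gaussian noise and without discretization along the detector. The filter (3.2) uses $\varepsilon$ and $A$, and we have not tuned or tested it at finite noise levels. The exact order of $\mathcal R(\mathcal F)$ for $\varepsilon^{-1}<M<\ell^4\varepsilon^{-1}$ remains open; our bounds there differ by the factor $\ell^{9/8}$.
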